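\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OPT}{\textsc{Opt}}
\newcommand{\Reg}{\textsc{Reg}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\E}{\mathbf{E}}
\let\Pr\relax
\DeclareMathOperator{\Pr}{\mathbf{Pr}}

\title{Learning Single-parameter Auctions on Arbitrary Set Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that an auctioneer can serve only certain sets of bidders, and that these sets are not closed under removing a bidder. How many samples does it need to learn a nearly optimal auction? With $n$ independent bidders, values in $[0,1]$, feasible sets of size at most $k$, and additive error $\epsilon$, the best known bound is $\tilde O(nk^2/\epsilon^2)$. A matching lower bound is known, but its instance serves the bidders fractionally. We show that the answer for set systems is $\Theta((nk+k^3)/\epsilon^2)$. In particular, if $k\le\sqrt n$ then no set system is harder than selling $k$ identical items. The upper bound follows from a guarantee for the empirical Myerson auction in terms of two parameters of the given system, its width and its exclusion cost. For every system built from quotas, conflicts and bundles, these parameters determine the best constant in an $\epsilon^{-2}$ sample bound up to logarithmic factors.
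\end{abstract}

\section{Introduction}

A basic problem in auction theory is to decide which bidders to serve, and at what prices, so as to maximize the expected revenue. When each bidder's value is a single number drawn independently from a known distribution, Myerson~\cite{Myerson} solved the problem under any feasibility constraint. His auction converts each bid into an \emph{ironed virtual value} and serves the feasible set with the largest total.

The feasible sets often come from constraints of three kinds:
\begin{itemize}
\item \emph{Quotas:} only so many bidders from a group can be served.
\item \emph{Conflicts:} certain bidders cannot be served together.
\item \emph{Bundles:} certain bidders are served together or not at all.
\end{itemize}
The first two give \emph{downward-closed} set systems, in which a bidder can always be dropped. Bundles do not. Neither do network problems in which the winners must form a path or a cycle. In such systems the optimal auction may serve a bidder with a very negative virtual value in order to keep the others.

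\subsection{Sample Complexity without Downward-closedness}

In the model of Cole and Roughgarden~\cite{CR}, the auctioneer sees only samples from the value distributions. Let there be $n$ bidders with values in $[0,1]$, and let the \emph{rank} $k$ be the largest total allocation. Chen, Huang, Majdi and Yan~\cite{CHMY} proved that $\tilde O(nk/\epsilon^2)$ samples suffice for additive error $\epsilon$ under downward-closed constraints, and that $\tilde O(nk^2/\epsilon^2)$ suffice in general. Both bounds are tight up to logarithmic factors~\cite{GHZ,CHMY}. Giving up downward-closedness therefore appears to cost a factor of $k$.

The instance behind the $\Omega(nk^2/\epsilon^2)$ lower bound, however, either serves nobody or gives \emph{every} bidder a $k/n$ share. Unless $k=n$, it is not a lottery over sets of at most $k$ bidders. This raises a question: \emph{Does the factor of $k$ persist when each bidder is either served or not?}

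\paragraph{Our Contribution.}
It does not. We prove that $O((nk+k^3)/\epsilon^2)$ samples suffice for every set system (Corollary~\ref{cor:samples}), which is optimal up to a constant (Theorem~\ref{thm:lower}). The extra cost is thus additive and independent of the number of bidders. This improves the bound of~\cite{CHMY} by a factor of order $\min\{k,n/k\}$, apart from logarithms. For example, if the bidders are the edges of a complete graph on $d$ vertices and the winners must form a Hamiltonian cycle, the bound drops from $\tilde O(d^4/\epsilon^2)$ to $O(d^3/\epsilon^2)$.

We also find the tight bounds between the known extremes; see Table~\ref{tab}. If removing a bidder never requires removing more than $\tau$ bidders in total, the answer is $\Theta((nk+\tau k^2)/\epsilon^2)$. If allocations are fractional but each involves at most $s$ bidders, it is $\Theta((nk+sk^2)/\epsilon^2)$. The two rates in~\cite{CHMY} are the cases $\tau=1$ and $s=n$. A single algorithm achieves all of these bounds: add one sample equal to zero for each bidder, and run Myerson's auction for the empirical distributions.

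\begin{table}[t]
\centering
\caption{Samples needed for expected error $\epsilon$ with $n$ bidders and rank $k$. The $\Theta$ bounds are for the worst environment in the class, and hold when $\epsilon$ is at most a small constant times $k$.}
\label{tab}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lll}
\toprule
& Best Previous Bound & \textbf{This Paper}\\
\midrule
Any set system & $\tilde O(nk^2/\epsilon^2)$ \cite{CHMY} & $\Theta((nk+k^3)/\epsilon^2)$\\
Exclusion number $2\le\tau\le k$ & $\tilde O(nk^2/\epsilon^2)$ \cite{CHMY} & $\Theta((nk+\tau k^2)/\epsilon^2)$\\
Fractional, sparsity $k\le s\le n$ & $\tilde O(nk^2/\epsilon^2)$ \cite{CHMY} & $\Theta((nk+sk^2)/\epsilon^2)$\\
Set system with $K$ maximal sets & $\tilde O(nk^2/\epsilon^2)$ \cite{CHMY} & $O((n\log K+k^3)/\epsilon^2)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Sample Complexity of a Given Set System}

An auctioneer usually knows its feasibility constraint, so the worst case over all systems of rank $k$ may not be what it faces. Which features of a particular system make it hard to learn?

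\paragraph{Our Contribution.}
We identify two. The \emph{width} $W$ is the largest expected welfare that can be generated by independent bidders, each of whom has value $1/\sqrt{q_i}$ with some probability $q_i$ and value zero otherwise. The \emph{exclusion cost} $B$ measures how many bidders must leave together. We show that $O((W+B)^2/\epsilon^2)$ samples suffice (Theorem~\ref{thm:main}). For every system built from quotas, conflicts and bundles, no algorithm has a guarantee of the form $\Lambda^2/\epsilon^2$ with $\Lambda$ smaller than $W+B$ by more than an $O(\log n)$ factor (Theorem~\ref{thm:each}). This lower bound concerns the best constant that works for all $\epsilon$ at once. We do not claim it for each $\epsilon$ separately.

The gain can be polynomial even under downward-closedness. Suppose that the auctioneer picks one of $n/k$ disjoint groups of $k$ bidders and may serve any part of it. Then $O((n\log n+k^2)/\epsilon^2)$ samples suffice, whereas $k$ identical items need $\Omega(nk/\epsilon^2)$.

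\subsection{Related Works}

Elkind~\cite{Elkind} and Cole and Roughgarden~\cite{CR} began the study of learning Myerson's auction. Bounds based on the complexity of the class of auctions appear in~\cite{MR,DHP,GN}. Among these, Gonczarowski and Nisan~\cite{GN} obtained $\tilde O(nk^2/\epsilon^3)$ for arbitrary constraints. Guo, Huang and Zhang~\cite{GHZ} obtained $\tilde\Theta(nk/\epsilon^2)$ for matroids by deliberately underestimating the distributions and applying the strong revenue monotonicity of~\cite{DHP}. Guo, Huang, Tang and Zhang~\cite{GHTZ} showed that the underestimation is unnecessary for matroids. For a single bidder, Jin, Tang, Wang and Zhang~\cite{JTWZ} recently removed the logarithmic factors from several bounds, using the same classical reverse martingale as our Lemma~\ref{lem:process}.

The closest work is~\cite{CHMY}. From its Theorem~3.5 and Lemma~3.6 we take the idea of splitting an allocation rule into thresholds and comparing the perceived and the true revenue of each threshold. That argument requires nonnegative virtual values at the thresholds. The general bound in~\cite{CHMY} instead uses a comparison valid for all bounded functions, which is where the factor of $k$ is lost. Our main new step is to control the negative thresholds. Changing one bidder at a time is a standard device in this area~\cite{CD}. The two instances in Lemma~\ref{lem:gadgets} are variants of those in~\cite{GHZ} and~\cite{CHMY}, which already give the lower bounds $nk/\epsilon^2$ and $k^3/\epsilon^2$ respectively.

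\section{Preliminaries}

\paragraph{Notations.}
Write $z^+=\max\{z,0\}$ and $z^-=\max\{-z,0\}$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

\subsection{Single-parameter Auctions}

An \emph{environment} is a nonempty compact set $\X\subseteq[0,1]^n$ of feasible allocations. Auctions may randomize over $\X$. The \emph{rank} is $k=\max_{x\in\X}\|x\|_1$. The \emph{sparsity} $s$ is the largest number of nonzero coordinates of a point of $\X$. The values $v_i\in[0,1]$ are drawn from a product distribution $D=D_1\times\dots\times D_n$.

We consider auctions that are dominant-strategy truthful and individually rational, with nonnegative payments, on all bids in $[0,1]^n$. Equivalently~\cite{Myerson}, each allocation $x_i$ is nondecreasing in $v_i$, and bidder $i$ pays $v_ix_i(v)-\int_0^{v_i}x_i(u,v_{-i})\,du$. Let $M(D)$ be the expected revenue of auction $M$, and let $\OPT(D)=\sup_M M(D)$. The \emph{minimax regret} with $N\ge1$ i.i.d.\ samples from $D$ is:
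\[
\Reg_N(\X)=\inf_{\text{algorithms}}\ \sup_D\ \big(\OPT(D)-\E M(D)\big),
\]
where $M$ is the auction returned by the algorithm.

\paragraph{Scores.}
For $z\in\R^n$, let $h(z)=\max_{x\in\X}\langle x,z\rangle$, and let $x(z)\in\X$ be the lexicographically largest maximizer. The function $h$ is convex, subadditive and nondecreasing, and $x(z)$ is a subgradient of it. Hence $x_i(z)$ is nondecreasing in $z_i$, and:
\begin{equation}\label{eq:envelope}
h(\beta,z_{-i})-h(\alpha,z_{-i})=\int_\alpha^\beta x_i(y,z_{-i})\,dy .
\end{equation}

\paragraph{Optimal Auction.}
For a value distribution with finite support, take the least concave majorant of the origin and the points $(\Pr[v\ge r],\,r\Pr[v\ge r])$, for $r$ in the support. The ironed virtual value $\bar\varphi(r)$ is its slope just to the left of $\Pr[v\ge r]$. For finitely supported $D$ we have~\cite{Myerson,Elkind}:
\begin{equation}\label{eq:myerson}
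\OPT(D)\le\E h\big(\bar\varphi_1(v_1),\dots,\bar\varphi_n(v_n)\big).
\end{equation}
If every support contains $0$, equality is attained by Myerson's auction $M_D$. It rounds each bid down to the support and allocates $x(\bar\varphi_1,\dots,\bar\varphi_n)$.

\subsection{Set Systems and Width}

A \emph{set system} is an environment $\X\subseteq\{0,1\}^n$, whose points we identify with sets of bidders. It has $s=k$. Let $\tau_i$ be the least positive integer such that every feasible $S\ni i$ has a feasible subset $S'\not\ni i$ with $|S\setminus S'|\le\tau_i$, and let $\tau_i=\infty$ if there is none. The \emph{exclusion number} and the \emph{exclusion cost} are:
\[
\tau=\max_i\tau_i,\qquad B=\max_{S\in\X}\sum_{i\in S}\sqrt{\tau_i}\ \le\ k\sqrt\tau .
\]
Downward-closed systems are those with $\tau=1$.

A set system is \emph{bundled} if the bidders are partitioned into bundles so that each feasible set is a union of bundles and stays feasible when a bundle is removed. Every combination of quotas, conflicts and bundles is of this form. For a bundled system, $B=\max_{S\in\X}\sum_{g\subseteq S}|g|^{3/2}$, where $g$ ranges over bundles.

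The \emph{width} of an environment is:
\[
W=\sup_{q\in(0,1]^n}\ \E h\Big(\frac{b_1}{\sqrt{q_1}},\dots,\frac{b_n}{\sqrt{q_n}}\Big),
\]
where the $b_i\in\{0,1\}$ are independent with means $q_i$.

\begin{lemma}\label{lem:width}
We have $k\le W\le\sqrt{nk}$. A set system with at most $K\ge2$ maximal sets has $W\le2k+2\sqrt{n\ln K}$.
\end{lemma}
\begin{proof}
Let $Z_i=b_i/\sqrt{q_i}$. Taking all $q_i=1$ gives $W\ge k$. By Cauchy--Schwarz, $\E h(Z)\le\sqrt k\,\E\|Z\|_2\le\sqrt{nk}$.

For the last claim, put $\beta=\sqrt{n/\ln K}$. The bidders with $1/\sqrt{q_i}>\beta$ contribute at most the sum of their means, which is at most $n/\beta$. Every other bidder has $Z_i\le\beta$ and $\E Z_i\le1$, so $\E e^{Z_i/\beta}\le e^{2/\beta}$. By Jensen's inequality, these bidders contribute at most $\beta\ln(Ke^{2k/\beta})=\beta\ln K+2k$.
\end{proof}

\subsection{Empirical Distributions}

Let $E_i$ be the uniform distribution over the $N$ samples of bidder $i$ and one extra value $0$. Let $E=E_1\times\dots\times E_n$. Our algorithm returns $M_E$. The extra value gives every bid a finite ironed virtual value.

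We need one standard estimate. Let $U_1,\dots,U_N$ be independent and uniform on $(0,1)$, and let $G(u)=\frac1N|\{l:U_l\le u\}|$.

\begin{lemma}\label{lem:process}
For every $0<\lambda\le1$ there is a random variable $\xi_\lambda$ with $\E\xi_\lambda\le C/(\lambda N)$ such that, for all $u\in[0,1]$:
\[
|G(u)-u|+\tfrac1N\le\lambda\min\{u,1-u\}+\xi_\lambda .
\]
\end{lemma}
\begin{proof}
By symmetry it suffices to show that $\E\sup_u(|G(u)-u|-\lambda u)\le C/(\lambda N)$. On $[0,1/N]$ we have $|G(u)-u|\le G(1/N)+1/N$, which has mean $2/N$.

For $\rho\in[1/N,1]$, let $H_\rho$ be the supremum of $|G(u)-u|$ over $[\rho,\min\{2\rho,1\}]$. The process $G(u)/u$ is a martingale as $u$ decreases~\cite{SW}. The binomial fourth moment gives $\E(G(\rho)-\rho)^4\le4\rho^2/N^2$. By Doob's inequality, $\E H_\rho^4\le C\rho^2/N^2$. Therefore:
\[
\E(H_\rho-\lambda\rho)^+\le\min\Big\{\E H_\rho,\ \frac{\E H_\rho^4}{(\lambda\rho)^3}\Big\}\le C\min\Big\{\sqrt{\frac\rho N},\ \frac1{\lambda^3\rho N^2}\Big\}.
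\]
Both terms equal $1/(\lambda N)$ at $\rho=1/(\lambda^2N)$. Summing over $\rho=2^j/N$ gives two geometric series and proves the lemma.
\end{proof}

\section{Regret of the Empirical Auction}

\begin{theorem}\label{thm:main}
For every environment, every product distribution $D$ on $[0,1]^n$, and every $N\ge1$:
\[
\OPT(D)-\E M_E(D)\le C\cdot\frac{W+k\sqrt s}{\sqrt N}.
\]
For a set system, the term $k\sqrt s$ may be replaced with $B$.
\end{theorem}

Each bidder faces a threshold on its empirical virtual value, and that threshold is independent of the bidder's own samples. We can therefore bound the estimation error one threshold at a time. Thresholds in $[-1,1]$ cost $O(W/\sqrt N)$ in total. A virtual value near $-t$ can have probability about $1/t$, so its estimate has error about $t\sqrt{t/N}$. A threshold near $-t$ thus costs about $\sqrt{t/N}$ per unit of allocation. In the fractional instance of~\cite{CHMY}, bidders are served at virtual values near $-n$. In a set system, the other winners can compensate for at most $k$. This is the difference between $k\sqrt n$ and $k\sqrt k$.

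\subsection{A Single Bidder}

Fix a bidder and drop its index. Put $m=N+1$. Let $r_1\ge\dots\ge r_N$ be its samples, and let $r_m=0$. Let $\phi_1\ge\dots\ge\phi_m$ be the slopes of the least concave majorant of the origin and the points $(j,jr_j)$. They lie in $[-N,1]$ and sum to zero. The auction $M_E$ gives a bid $v$ the score $\psi(v)=\phi_j$, where $j$ is the least index with $r_j\le v$.

For $y\in\R$, let $J(y)=|\{j:\phi_j>y\}|$. This is the smallest maximizer of $j(r_j-y)$ over $0\le j\le m$, where $j=0$ has value zero. If $J(y)\ge1$, then $\psi(v)>y$ exactly when $v\ge r_{J(y)}$, and:
\begin{equation}\label{eq:profit}
J(y)\,(r_{J(y)}-y)=\sum_j(\phi_j-y)^+=\int_y^1J(z)\,dz .
\end{equation}
Define the empirical and the true probability of passing threshold $y$, given the samples:
\[
\hat T(y)=J(y)/m,\qquad T(y)=\Pr_{v\sim D}[\psi(v)>y].
\]
For $t>0$, comparing $j=J(-t)$ with $j=m$ gives $J(-t)(1+t)\ge mt$, that is:
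\begin{equation}\label{eq:tail}
1-\hat T(-t)\le\frac1{1+t}.
\end{equation}
Finally, define:
\[
\Delta(z)=\sup_{y\le z,\ \hat T(y)>0}\Big(T(z)-\frac{\hat T(z)}{\hat T(y)}\,T(y)\Big).
\]
We have $0\le\Delta(z)\le T(z)$: take $y=z$ if $\hat T(z)>0$, and note that $T(z)=0$ otherwise. The next lemma shows that $\Delta$ controls the amount by which scores overstate payments.

\begin{lemma}\label{lem:payment}
Fix the samples and a nondecreasing function $a:\R\to[0,1]$. If $p(v)$ is the truthful payment for the allocation rule $a(\psi(v))$, then:
\[
\E_{v\sim D}\big[\psi(v)\,a(\psi(v))-p(v)\big]\le\int_{-\infty}^1a(z)\Delta(z)\,dz .
\]
\end{lemma}
\begin{proof}
First let $a(z)=\one[z>y]$. If $J(y)=0$, the left side is zero. Otherwise the rule posts the price $r_{J(y)}$. By~\eqref{eq:profit}, the left side equals:
\[
\E_v(\psi(v)-y)^+-T(y)(r_{J(y)}-y)=\int_y^1\Big(T(z)-\frac{\hat T(z)}{\hat T(y)}\,T(y)\Big)dz\le\int_y^1\Delta(z)\,dz .
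\]
Since $\psi$ takes finitely many values, the case $a(z)=\one[z\ge y]$ follows by letting the threshold increase to $y$. The case $a\equiv1$ follows by taking $y<-N$. Both sides are linear in $a$, so writing $a(z)=\int_0^1\one[a(z)>\theta]\,d\theta$ completes the proof.
\end{proof}

We next compare two random variables, both of which include the randomness of the samples. The first is the score $\psi=\psi(v)$ of a fresh value $v\sim D$. The second, $Y$, is a uniformly random one of the $N$ slopes of the majorant built \emph{without} the point $(m,0)$. In other words, $Y$ is the ironed virtual value of a random sample under the ordinary empirical distribution. Write:
\[
Q(y)=\Pr[\psi>y]=\E T(y),\qquad P(y)=\Pr[Y>y].
\]

\begin{lemma}\label{lem:estimates}
There is an absolute constant $C_0$ such that the following hold.
\begin{enumerate}
\item[(a)] For $|z|\le1$, we have $\E\Delta(z)\le C_0\sqrt{Q(z)/N}$ and $P(z)-Q(z)\le C_0\sqrt{P(z)/N}$.
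\item[(b)] For $t>1$, both $\E\Delta(-t)$ and $P(-t)-Q(-t)$ are at most $C_0/\sqrt{tN}$.
\item[(c)] Each $Z\in\{\psi,Y\}$ is bounded and satisfies $Z\le1$, $\Pr[Z>-1]\ge\frac12$, and $\E Z^-\le C_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Generate the samples as $v_D(U_l)$, where $v_D(u)=\sup\{r\in[0,1]:\Pr[v\ge r]\ge u\}$. Then a sample is at least $r$ exactly when $U_l\le\Pr[v\ge r]$.

If $1\le J(y)\le N$, then $r_{J(y)}>y$. It follows that $r_{J(y)+1}<r_{J(y)}$, since otherwise $J(y)+1$ would be a better index. So exactly $J(y)$ samples are at least $r_{J(y)}$, and $G(T(y))=J(y)/N$. This equality also holds when $J(y)=0$. When $J(y)=m$, we have $T(y)=\hat T(y)=1$. In all cases, Lemma~\ref{lem:process} gives, simultaneously for all $y$:
\begin{equation}\label{eq:dev}
|\hat T(y)-T(y)|\le\lambda\min\{T(y),1-T(y)\}+\xi_\lambda .
\end{equation}
The smallest maximizer of $j(r_j-y)$ over $0\le j\le N$ is at most $\min\{J(y),N\}$. Hence:
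\begin{equation}\label{eq:P}
P(y)\le\E\hat T(y)+1/N .
\end{equation}
We will also use the decomposition, for $y\le z$:
\begin{equation}\label{eq:split}
T(z)-\frac{\hat T(z)}{\hat T(y)}\,T(y)=\big(T(z)-\hat T(z)\big)+\frac{\hat T(z)}{\hat T(y)}\big(\hat T(y)-T(y)\big),
\end{equation}
in which the ratio is at most $1$.

\emph{Part (a).} If the second term of~\eqref{eq:split} is positive, then $T(y)\le\hat T(y)$. By~\eqref{eq:dev}, the term is then at most $\lambda\hat T(z)+\xi_\lambda\le2\lambda T(z)+2\xi_\lambda$. So $\Delta(z)\le3\lambda T(z)+3\xi_\lambda$. If $Q(z)\ge1/N$, take $\lambda=1/\sqrt{NQ(z)}$. Otherwise use $\E\Delta(z)\le Q(z)\le\sqrt{Q(z)/N}$.

The second claim is trivial unless $P(z)>\max\{Q(z),1/N\}$. In that case, \eqref{eq:dev} and~\eqref{eq:P} give $P(z)-Q(z)\le\lambda Q(z)+C/(\lambda N)$, and we take $\lambda=1/\sqrt{NP(z)}$.

\emph{Part (b).} If $t>N$, then $T(y)=\hat T(y)=1$ for all $y\le-t$, and both quantities are nonpositive. Otherwise take $\lambda=\frac12\sqrt{t/N}\le\frac12$. For $y\le-t$, \eqref{eq:tail} gives $1-T(y)\le1/t+|\hat T(y)-T(y)|$. Substituting into~\eqref{eq:dev} and rearranging:
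\begin{equation}\label{eq:deep}
\E\sup_{y\le-t}|\hat T(y)-T(y)|\le\frac{2\lambda}t+2\E\xi_\lambda\le\frac C{\sqrt{tN}} .
\end{equation}
The two claims follow from~\eqref{eq:split} and~\eqref{eq:P}, since $1/N\le1/\sqrt{tN}$.

\emph{Part (c).} The slopes defining $Y$ lie in $[-N,1]$ and sum to $Nr_N\ge0$. So $\E Y\ge0$, which implies $\E Y^-\le1$ and $\Pr[Y>-1]\ge\frac12$.

For $\psi$, \eqref{eq:tail} gives $J(-1)\ge\lceil m/2\rceil$. So $T(-1)$ is at least the $\lceil m/2\rceil$-th smallest of the $U_l$, whose mean is $\lceil m/2\rceil/m\ge\frac12$. Further, $\int_{-N}^0(1-\hat T(y))\,dy=\frac1m\sum_j\phi_j^-=\frac1m\sum_j\phi_j^+\le1$. By~\eqref{eq:deep}:
\[
\E\psi^-=\E\int_{-N}^0(1-T(y))\,dy\le2+\int_1^N\frac C{\sqrt{tN}}\,dt\le C.\qedhere
\]
\end{proof}

\subsection{Combining the Bidders}

Call a random vector $Z$ \emph{admissible} if its coordinates are independent and each has the properties in Lemma~\ref{lem:estimates}(c). For such a vector, define:
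\[
a_i(y)=\E x_i(y,Z_{-i}),\qquad A(t)=\sum_{i=1}^na_i(-t),
\]
and:
\[
\Gamma(Z)=\int_{-1}^1\sum_{i=1}^na_i(y)\sqrt{\Pr[Z_i>y]}\,dy+\int_1^\infty\frac{A(t)}{\sqrt t}\,dt .
\]
The next lemma is the only place where the structure of the environment is used.

\begin{lemma}\label{lem:gamma}
Suppose that each bidder gets zero in some feasible allocation. Then every admissible $Z$ has $\Gamma(Z)\le2W+Ck\sqrt s$. In a set system, also $\Gamma(Z)\le2W+4B$.
\end{lemma}
\begin{proof}
By independence and monotonicity:
\begin{equation}\label{eq:mono}
a_i(y)\Pr[Z_i>y]\le\E\big[x_i(Z)\one[Z_i>y]\big].
\end{equation}
Fix $y$, and let $b_i=\one[Z_i>y]$ and $q_i=\E b_i$. Omitting the bidders with $q_i=0$, we get $\sum_ia_i(y)\sqrt{q_i}\le\E\sum_ix_i(Z)b_i/\sqrt{q_i}\le W$. So the first integral is at most $2W$.

For $t\ge1$, \eqref{eq:mono} with $y=-1$ gives $a_i(-t)\le2\E x_i(Z)$. In particular, $A(t)\le2k$.

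\emph{The bound in terms of $B$.} A bidder $i$ with score $-t\le-\tau_i$ is never served. Indeed, dropping it along with at most $\tau_i-1$ others, each of score at most $1$, would increase the total score. The second integral is therefore at most $\sum_i2\E x_i(Z)\cdot2\sqrt{\tau_i}\le4B$.

\emph{The bound in terms of $s$.} We claim that $A(t)\le Csk/t$ for $t\ge1$. Fix any $x^0\in\X$. For each bidder $i$ choose $x^i\in\X$ with $x^i_i=0$, taking $x^i=x^0$ whenever $x^0_i=0$. For $i=0,1,\dots,n$, let:
\[
L_i=k+\sum_jx^i_jZ_j^-,\qquad\text{so that}\quad\E L_i\le(1+C_0)k .
\]
At the scores $(-t,Z_{-i})$, the chosen allocation has total score at most $k-t\,x_i(-t,Z_{-i})$, while $x^i$ has total score at least $k-L_i$. Hence $x_i(-t,Z_{-i})\le L_i/t$. The at most $s$ bidders with $x^0_i>0$ thus contribute at most $Csk/t$ to $A(t)$.

Every other bidder has $L_i=L_0$. If such a bidder is served at score $-t$ and has $Z_i>-1$, then it is also served at $Z$. Therefore:
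\[
x_i(-t,Z_{-i})\,\one[Z_i>-1]\le\frac{L_0}t\,\one[x_i(Z)>0].
\]
The left side has expectation at least $a_i(-t)/2$. The right sides sum to at most $sL_0/t$, because $x(Z)$ has at most $s$ nonzero coordinates. This proves the claim. Finally:
\[
\int_1^\infty\frac{A(t)}{\sqrt t}\,dt\le\int_1^s\frac{2k}{\sqrt t}\,dt+\int_s^\infty\frac{Csk}{t^{3/2}}\,dt\le Ck\sqrt s.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Subtracting $\min_{x\in\X}x_i$ from the $i$-th coordinate of every allocation changes no payment, and it does not increase $k$, $s$, $W$ or $B$. So we may assume the hypothesis of Lemma~\ref{lem:gamma}. Let $\Gamma^*$ be the supremum of $\Gamma(Z)$ over admissible $Z$.

Let $\psi=(\psi_1,\dots,\psi_n)$ and $Y=(Y_1,\dots,Y_n)$ collect the variables defined above for all bidders. Different bidders have independent samples, so both vectors are admissible. We pass from $\OPT(D)$ to $\E M_E(D)$ in three steps.

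First, let $\hat D$ be the product of the ordinary empirical distributions. A profile drawn from $\hat D$ has unconditional law $D$. So every fixed auction $M$ satisfies $M(D)=\E M(\hat D)$, and~\eqref{eq:myerson} gives:
\begin{equation}\label{eq:step1}
\OPT(D)\le\E h(Y).
\end{equation}

Second, for $\theta\in(0,1]$, let $Z^\theta$ have independent coordinates, with $Z_i^\theta$ distributed as $Y_i$ with probability $\theta$ and as $\psi_i$ otherwise. This vector is admissible, and $P_i(y)\le\Pr[Z_i^\theta>y]/\theta$. Let $a_i^\theta$ denote its functions $a_i$. The expectation of $h$ is multilinear in the laws of the coordinates. By~\eqref{eq:envelope} and Lemma~\ref{lem:estimates}:
\[
\frac d{d\theta}\E h(Z^\theta)=\sum_i\int_{-\infty}^1a_i^\theta(y)\big(P_i(y)-Q_i(y)\big)\,dy\le\frac{C_0\,\Gamma(Z^\theta)}{\sqrt{\theta N}} .
\]
Integrating over $\theta$:
\begin{equation}\label{eq:step2}
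\E h(Y)-\E h(\psi)\le\frac{2C_0\Gamma^*}{\sqrt N}.
\end{equation}

Third, $M_E$ allocates $x(\psi)$, and $h(\psi)=\sum_i\psi_ix_i(\psi)$. For each $i$, condition on all samples and on the values of the other bidders, and apply Lemma~\ref{lem:payment} with $a=x_i(\cdot,\psi_{-i})$. The function $\Delta_i$ depends only on the samples of bidder $i$, so it is independent of $\psi_{-i}$. By Lemma~\ref{lem:estimates}:
\begin{equation}\label{eq:step3}
\E h(\psi)-\E M_E(D)\le\sum_i\int_{-\infty}^1\E x_i(z,\psi_{-i})\cdot\E\Delta_i(z)\,dz\le\frac{C_0\Gamma^*}{\sqrt N}.
\end{equation}
Adding~\eqref{eq:step1}--\eqref{eq:step3} and applying Lemma~\ref{lem:gamma} proves the theorem.
\end{proof}

\section{Tight Sample Complexity Bounds}

\begin{corollary}[Upper Bounds]\label{cor:samples}
For $0<\epsilon\le k$, the auction $M_E$ has expected regret at most $\epsilon$ given:
\begin{enumerate}
\item[(a)] $O((nk+k^3)/\epsilon^2)$ samples, for any set system;
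\item[(b)] $O((nk+\tau k^2)/\epsilon^2)$ samples, for a set system with exclusion number $\tau$;
\item[(c)] $O((nk+sk^2)/\epsilon^2)$ samples, for an environment with sparsity $s$.
\end{enumerate}
For a set system with at most $K\ge2$ maximal sets, $nk$ may be replaced with $n\log K$. With a factor of $O(\log\frac2\delta)$ more samples, one can find an auction whose regret is at most $\epsilon$ with probability at least $1-\delta$.
\end{corollary}
\begin{proof}
The bounds in expectation follow from Theorem~\ref{thm:main} and Lemma~\ref{lem:width}. For the last claim, learn $\lceil\log_2\frac2\delta\rceil$ independent auctions, each with expected regret at most $\epsilon/4$. By Markov's inequality, one of them has regret at most $\epsilon/2$ with probability at least $1-\delta/2$. Revenues lie in $[0,k]$, so $O(k^2\epsilon^{-2}\log\frac2\delta)$ fresh samples estimate all of them within $\epsilon/4$ with probability at least $1-\delta/2$. Return the auction with the best estimate.
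\end{proof}

The next two theorems show that these bounds are tight in the worst case, and that Theorem~\ref{thm:main} is nearly tight for each bundled system.

\begin{theorem}[Worst-case Lower Bounds]\label{thm:lower}
For all integers $1\le\tau\le k\le n$, there is a set system with $n$ bidders, rank at most $k$, and exclusion number at most $\tau$, such that for all $N\ge1$:
\[
\Reg_N\ge c\min\Big\{k,\ \sqrt{(nk+\tau k^2)/N}\Big\}.
\]
For every integer $s$ with $k\le s\le n$, the same bound holds with $s$ in place of $\tau$ for some environment of rank at most $k$ and sparsity at most $s$.
\end{theorem}

\begin{theorem}[Every Bundled System]\label{thm:each}
Let $\Lambda(\X)=\sup_{N\ge1}\sqrt N\cdot\Reg_N(\X)$. Every bundled set system, and in particular every downward-closed one, satisfies:
\[
c\Big(\frac W{\log(2n)}+B\Big)\le\Lambda(\X)\le C(W+B).
\]
Every set system, bundled or not, satisfies $cW/\log(2n)-k\le\Lambda(\X)\le C(W+k^{3/2})$.
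\end{theorem}

Both proofs use the following Bayesian argument. Draw the distributions $D_i$ independently from priors, and let $\bar D_i$ be the posterior mean of $D_i$ given the samples. Conditioned on the samples, any auction $M$ that the algorithm returns has expected revenue $M(\bar D)\le\OPT(\bar D)$. Hence:
\begin{equation}\label{eq:bayes}
\Reg_N\ge\E\OPT(D)-\E\OPT(\bar D).
\end{equation}
We call the right side the \emph{gap} of the prior. If the environment is a product of environments on disjoint groups of bidders, then the optimal revenues add, and so do the gaps.

\begin{lemma}\label{lem:gadgets}
For all $\ell,N\ge1$:
\begin{enumerate}
\item[(a)] selling one item to $\ell$ bidders has a prior with gap at least $c\min\{1,\sqrt{\ell/N}\}$;
\item[(b)] serving all or none of $\ell$ bidders has a prior with gap at least $c\,\ell\min\{1,\sqrt{\ell/N}\}$.
\end{enumerate}
\end{lemma}
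\begin{proof}
Let $\gamma=c_0\min\{1,\sqrt{\ell/N}\}$ for a small constant $c_0\le\frac12$. In both parts, $D_i$ depends affinely on a uniformly random sign $\sigma_i$. So $\bar D_i$ has the same form, with $\sigma_i$ replaced by its posterior mean $\bar\sigma_i$.

The two possible laws of one sample will have Kullback--Leibler divergence $O(\gamma^2/\ell)$. By Pinsker's inequality, the two laws of $N$ samples are within total variation distance $\frac14$ if $c_0$ is small enough. This distance equals $\E|\bar\sigma_i|$, and $\E\bar\sigma_i=0$. Thus $\E\bar\sigma_i^+\le\frac18$, whereas $\E\sigma_i^+=\frac12$.

\emph{Part (a).} Let $v_i$ be $1$ with probability $(1-\sigma_i\gamma)/(4\ell)$, be $\frac12$ with probability $(1+\sigma_i\gamma)/(4\ell)$, and be $0$ otherwise. The positive parts of the ironed virtual values are $1$, $\gamma\sigma_i^+/(1+\sigma_i\gamma)$ and $0$ respectively. Let $\pi$ be the unconditional probability that some value is $1$, which is the same under $D$ and $\bar D$. For $D$, count only this event and the events in which one value is $\frac12$ and the rest are $0$:
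\[
\E\OPT(D)\ge\pi+\frac\gamma4\,\E\sigma_1^+\Big(1-\frac1{2\ell}\Big)^{\ell-1}\ge\pi+\frac\gamma{16}.
\]
For $\bar D$, bound the maximum over the bidders with value $\frac12$ by their sum. This gives $\E\OPT(\bar D)\le\pi+\frac\gamma4\E\bar\sigma_1^+\le\pi+\frac\gamma{32}$.

\emph{Part (b).} The case $\ell=1$ is part (a), so let $\ell\ge2$. Let $v_i$ be $0$ with probability $p_i=(1+\sigma_i\gamma)/\ell$, and be $1$ otherwise. The virtual values of $0$ and $1$ are $1-1/p_i$ and $1$. Their sum over the bidders is negative if two or more values are $0$, because $1/p_i\ge2\ell/3$. Therefore:
\[
\OPT(D)=\ell\prod_j(1-p_j)+\gamma\sum_i\sigma_i^+\prod_{j\ne i}(1-p_j).
\]
The same formula holds for $\bar D$ with $\bar\sigma$. By independence, the gap is $\ell\gamma(1-\frac1\ell)^{\ell-1}(\E\sigma_1^+-\E\bar\sigma_1^+)\ge\ell\gamma/8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
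Take $k$ independent single-item markets with $\lfloor n/k\rfloor$ bidders each. This system is downward-closed, and its gap is at least $c\min\{k,\sqrt{nk/N}\}$. Alternatively, take $\lfloor k/\tau\rfloor$ bundles of size $\tau$, any union of which is feasible. The gap is at least $c\min\{k,\sqrt{\tau k^2/N}\}$. In both systems the remaining bidders are never served. Use the first system if $n\ge\tau k$ and the second otherwise.

For the claim about sparsity, replace the second system with one bundle of $s$ bidders whose allocations are scaled by $k/s$. Its gap is at least $c\min\{k,\sqrt{sk^2/N}\}$.
\end{proof}

It remains to prove Theorem~\ref{thm:each}, for which we need a lower bound in terms of the width.

\begin{lemma}\label{lem:unseen}
Every environment satisfies $\Lambda(\X)\ge cW/\log(2n)-k$.
\end{lemma}
\begin{proof}
Let each bidder have value $w_i$ with probability $q$, and value $0$ otherwise, where the $w_i$ are independent and uniform on $[0,1]$.

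\paragraph{Intuition.}
With about $1/(2q)$ samples, most of the $w_i$ are never observed. An unobserved bidder has a positive virtual value only half as often as an observed one. The learner is thus effectively in a thinner market. We choose $q$ so that thinning loses a constant fraction of the welfare.

\paragraph{Formal Proof.}
Let $F(q)=\E h(w_1b_1,\dots,w_nb_n)$, where the $b_i\in\{0,1\}$ are independent with mean $q$. The function $F$ is continuous and nondecreasing, and $F(q)\le nq$. So $V=\max_{0<q\le1/2}F(q)/\sqrt q$ is attained. Fix a maximizer $q$, and let $N=\lfloor1/(2q)\rfloor\ge1/(4q)$.

Under $D_i$, the virtual values are $w_i$ and $-qw_i/(1-q)\ge-2q$. Hence $\E\OPT(D)\ge F(q)-2qk$.

Bidder $i$ has a nonzero sample with probability at most $Nq\le\frac12$, independently of $w_i$. In this case $\bar D_i=D_i$, and its expected payment is at most $\E[v_ix_i]$. Otherwise $\bar D_i$ is uniform on $[0,1]$ with probability $q$ and is $0$ otherwise. By the payment formula, its expected payment is then at most $\E[(2v_i-1)^+x_i]$. Let $Z_i$ be $v_i$ in the first case and $(2v_i-1)^+$ in the second. Unconditionally, the $Z_i$ are independent, and each is uniform on $[0,1]$ with a common probability at most $3q/4$ and is $0$ otherwise. Therefore:
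\[
\E\OPT(\bar D)\le\E h(Z)\le F(3q/4)\le V\sqrt{3q/4}.
\]
By~\eqref{eq:bayes}, $\Reg_N\ge V\sqrt q/8-2qk$. Since $\sqrt N\ge1/(2\sqrt q)$ and $\Reg_N\ge0$, we get $\Lambda(\X)\ge V/16-k$.

We finally show that $W\le CV\log(2n)$. If the $b_i$ have a common mean $p$, then Jensen's inequality over the $w_i$ gives $\E h(b)\le2F(p)$. For $p=\frac12$, a second application gives $k\le2\E h(b)\le4F(\frac12)\le3V$. Now fix $q_1,\dots,q_n$ in the definition of $W$, and split the bidders into classes using the subadditivity of $h$:
\begin{itemize}
\item Those with $q_i>\frac12$ contribute at most $\sqrt2\,k$.
\item Those with $q_i\le1/n^2$ contribute at most the sum of their terms $k\sqrt{q_i}$, which is at most $k$.
\item For each $p=2^{-j}$ with $1\le j\le2\log_2n$, the remaining bidders with $q_i\in(p/2,p]$ contribute at most $\sqrt{2/p}\cdot2F(p)\le3V$.
\end{itemize}
Summing over the classes proves the lemma.
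\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:each}]
The upper bounds are Theorem~\ref{thm:main}, and the lower bound for general set systems is Lemma~\ref{lem:unseen}. In a bundled system, take a feasible set $S$ attaining $B$, and give every bidder outside $S$ the value $0$. These bidders pay nothing, and every union of bundles in $S$ is feasible. So the optimal revenue is the sum of the optimal revenues of the bundles in $S$. Lemma~\ref{lem:gadgets}(b) with $N=n$ gives:
\[
\Lambda(\X)\ge\sqrt n\cdot\Reg_n(\X)\ge c\sum_{g\subseteq S}|g|^{3/2}=cB .
\]
Since $B\ge k$, combining this with Lemma~\ref{lem:unseen} completes the proof.
\end{proof}

\paragraph{Beyond Zero Cost.}
Suppose that serving $x$ has a known continuous cost $\kappa(x)\ge0$, and that $0\in\X$ with $\kappa(0)=0$. The auctioneer now maximizes revenue minus cost. In Section~3, redefine $h(z)=\max_{x\in\X}(\langle x,z\rangle-\kappa(x))$ and let $x(z)$ be the corresponding maximizer, keeping the original $W$. Equations~\eqref{eq:envelope} and~\eqref{eq:myerson} still hold, and the cost cancels in~\eqref{eq:step3}. The bound in terms of $s$ in Lemma~\ref{lem:gamma} holds with $x^0=0$. The same proof therefore gives the following.

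\begin{corollary}[Production Costs]
For any set system that contains the empty set and any such cost function, $O((nk+k^3)/\epsilon^2)$ samples suffice to learn an auction whose expected profit is within $\epsilon$ of the optimum, for $0<\epsilon\le k$.
\end{corollary}

\end{document}
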